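# Curve estimation along every projection of a log-concave design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Marron, Neumann and Titterington (1997) found the variance and bias of a local linear smoother when a univariate design density vanishes like a power at the ends of its support. Such designs come from projecting multivariate data, usually in a direction that the data select. We prove finite-sample versions of the two formulas that hold simultaneously in direction, location and bandwidth. The design density may be any $p$-variate density within a constant factor of a log-concave one, the kernel is a power of a concave function on $(-1,1)$, and the constants do not depend on $p$. No lower bound on the projected density is needed. It is enough that the effective number of observations in the smoothing window be large compared with $p\log^4n$. For windows of bounded leverage this may be reduced to $p\log(en/p)$, an order which is necessary for every log-concave design when $n/p\to\infty$. The main tool is a bound on the number of directions in which a log-concave distribution can have a steep edge.

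*Key words and phrases.* Design density, leverage, local linear smoothing, log-concave distribution, projection pursuit, single index model.

## 1. Introduction

Projection pursuit and single index regression replace a $p$-vector $Z$ by a scalar $\theta\cdot Z$ and smooth the response against that scalar. Two features of this procedure take it outside classical smoothing theory. The density of $\theta\cdot Z$ is typically very small over part of its range, and $\theta$ is found by searching over all directions with the data at hand.

Hall, Marron, Neumann and Titterington (1997), henceforth HMNT, addressed the first feature. Their Theorem 2.1 gives asymptotic formulas for the variance and bias of the local linear estimator, uniformly in location. It assumes a fixed density on $(0,1)$ that behaves like a power at each end, and an expected number of points in each window of order at least $n^\eta$ for some $\eta>0$. It therefore concerns one direction, chosen in advance, in a fixed dimension. Even for a design uniform on a square, the exponent of the projected density is discontinuous in $\theta$.

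Here we treat both features together, for designs within a constant factor of a log-concave density and for the usual compactly supported kernels. On a single event of high probability, the variance and bias formulas hold with explicit errors in every window, in every direction, whose effective sample size is large compared with $p\log^4n$. The dimension may grow with $n$, the support may be unbounded, and the projected density may decay arbitrarily fast. In windows of bounded leverage the requirement falls to $p\log(en/p)$, and we show that this order cannot be improved for any log-concave design. In the setting of HMNT it replaces $n^\eta$ by $\log n$.

Work on sparse design since 1997 has mostly concerned rates of convergence with the covariate held fixed. See Guerre (2000) for general designs, Gaïffas (2005, 2009) for vanishing densities, and Schmidt-Hieber and Zamolodtchikov (2024) for doubling distributions. Dony, Einmahl and Mason (2006) treat local polynomials uniformly in the bandwidth, on intervals where the density is positive. Uniformity in direction is customarily obtained after trimming regions of low density, as in Härdle, Hall and Ichimura (1993). Empirical process methods give uniform control of local averages [Bettinger, Portier and Saumard (2026)] and of projected distribution functions [Bartl and Mendelson (2023)]. We know of no earlier version of the variance and bias formulas that is uniform in direction, needs no trimming and has dimension-free constants.

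The difficulty is that a local linear fit depends on second moments within the window. Where the density falls steeply, a few observations of high leverage can dominate those moments, and a search over $\theta$ can find such observations. When the window is the whole space, this is the problem of approximating a log-concave covariance matrix. Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010) solved that problem with $O(p)$ observations. Their failure probability, $\exp(-cp^{1/2})$, is too large for a union bound over exponentially many windows. We show instead that steep edges are scarce: up to a harmless perturbation, there are at most $\exp(Cp^{1/2}\log^{3/2}n)$ of them (Lemma 5.1). The proof combines a sufficiency argument with the slicing theorem of Klartag and Lehec (2025).

The formulas and the lower bound are stated in Section 2. Section 3 applies them to empirical choices of direction and bandwidth, and Section 4 gives examples. Proofs are in Sections 5 and 6.

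## 2. Formulas for variance and bias in all directions

Let $(Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(Y,Z)\in\mathbb R\times\mathbb R^p$, where $n\ge\max(p,3)$. A *window* is a triple $(\theta,x,h)$ with $|\theta|=1$, $x\in\mathbb R$ and $h>0$. Put $X_i=\theta\cdot Z_i$, $U_i=(X_i-x)/h$ and $U=(\theta\cdot Z-x)/h$. For a kernel $K$, define
$$Q_{lj}=n^{-1}\sum_iK(U_i)^lU_i^j,\qquad q_{lj}=E(Q_{lj}).$$
The local linear estimator, with no ridge, is
$$\widehat m(x)=\sum_iw_iY_i,\qquad w_i=\frac{K(U_i)(Q_{12}-U_iQ_{11})}{n(Q_{10}Q_{12}-Q_{11}^2)}.$$

Suppose that, given $\theta\cdot Z$, the response has mean $m(\theta\cdot Z)$ and variance $\sigma^2$. Then, conditional on the $X_i$'s, $\widehat m(x)$ has mean $\sum w_im(X_i)$ and variance $\sigma^2\sum w_i^2$. We state our results for these two sums, whose randomness comes from the design alone.

Two conditions are imposed. For the design,

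(2.1) $Z$ has a density $\psi$ with $\Lambda^{-1}\psi_0\le\psi\le\Lambda\psi_0$, where $\psi_0$ is a log-concave probability density and $\Lambda\ge1$.

For the kernel,

(2.2) $K=\varphi^\gamma$ on $(-1,1)$ and $K=0$ elsewhere, where $\gamma\ge1$ and $\varphi:(-1,1)\to(0,1]$ is concave.

The uniform, triangular, Epanechnikov, biweight and tricube kernels all satisfy (2.2) when scaled to have maximum 1.

The dominant terms are the population quantities
$$V=\frac{q_{12}^2q_{20}-2q_{11}q_{12}q_{21}+q_{11}^2q_{22}}{(q_{10}q_{12}-q_{11}^2)^2},\qquad B=\frac{q_{12}^2-q_{11}q_{13}}{q_{10}q_{12}-q_{11}^2}.$$
Apart from a factor $h$ in $V$, they are those of HMNT, Section 3.

We consider only windows with $\rho=P(|U|<1)>0$. The expected and the effective numbers of observations in a window are
$$M=n\rho,\qquad N=nE\{K(U)^2\}\le M.$$
Given $|U|<1$, the law of $U$ is supported on an interval. The *leverage* $\kappa$ is the length of that interval divided by the standard deviation of that law. Finally, put
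$$D=p\log(en/p),\qquad \Delta=\min(\kappa^2,\log^3n),\qquad \varepsilon=(D/M)^{1/2}+\Delta D/N.$$

Call a function $m$ *admissible* for a window if it is twice continuously differentiable on an interval $\mathcal J$ containing $x$ and the interior of the support of $\theta\cdot Z$ within $(x-h,x+h)$. For such $m$ write
$$\omega=\sup\{|m''(y)-m''(x)|:y\in\mathcal J,\ |y-x|<h\}.$$

**Theorem 2.1.** *Assume (2.1) and (2.2). There are constants $c_*,C>0$, depending only on $\Lambda$ and $\gamma$, such that the following holds with probability at least $1-3n^{-2}$. For every window with $\varepsilon\le c_*$, the estimator is well defined,*
$$\Big|\frac{n\sum_iw_i^2}{V}-1\Big|\le C\varepsilon,\tag{2.3}$$
*and, for every admissible $m$,*
$$\Big|\sum_iw_im(X_i)-m(x)-\tfrac12h^2m''(x)B\Big|\le h^2\{C\varepsilon|m''(x)|+\tfrac12\omega\}.\tag{2.4}$$

**Remark 2.1** (Conditions on the bandwidth). We have $\varepsilon\to0$ whenever $N/(p\log^4n)\to\infty$. If $\kappa$ is bounded, it is enough that $N/D\to\infty$. The bandwidth need not be small, and $x$ need not lie in the support. By the Borel–Cantelli lemma, the conclusions hold for all large $n$ with probability 1.

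**Remark 2.2** (Sizes of $N$ and $\kappa$). For the uniform kernel, $N=M$. For other kernels we show in Section 5 that $N\ge cK(0)^2\kappa^{-2\gamma}M$ when $x$ is in the support of $\theta\cdot Z$.

Suppose the projection of $\psi_0$ has a concave $(1/\alpha)$th power on its support, with $\alpha=0$ meaning that it is constant there. Conditioned on a subinterval of length $L$, it is then at most $(\alpha+1)/L$. A density bounded by $b$ has variance at least $1/(12b^2)$. Hence
$$\kappa\le12^{1/2}\Lambda^2(\alpha+1).\tag{2.5}$$

The next result shows that $D$ is the correct order for each log-concave design. Let $\mathcal W_n$ be the set of windows, in all directions, that have $M=M_n$ and lie between the quartiles of $\theta\cdot Z$. When $M_n/n\to0$, these windows have bounded $\kappa$ and $N\asymp M$. Let $R_n$ be the supremum of $n\sum w_i^2/V$ over $\mathcal W_n$, the ratio being infinite if the estimator is undefined.

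**Theorem 2.2.** *Let $K$ be fixed and satisfy (2.2). Let $Z$ have a log-concave density, which together with $p$ may depend on $n$, and suppose $n/p\to\infty$.*

(a) *If $M_n\to\infty$ and $M_n\le D/40$, then $R_n\to\infty$ in probability.*

(b) *If $K$ is uniform and $D/40\le M_n\le n^{4/5}p^{1/5}$, then*
$$P\{R_n\ge1+\tfrac1{13}(D/M_n)^{1/2}\}\to1.$$

**Remark 2.3** (Sharpness). For windows of bounded leverage, the threshold $D$ is thus of the best possible order. So is the error $(D/M)^{1/2}$ in the setting of part (b). For windows of unrestricted leverage, our sufficient and necessary conditions differ by a factor $\log^3n$. We do not know how much of that factor is needed.

## 3. Empirical choice of direction and bandwidth

When $\theta$ and $h$ depend on the responses, conditional moments no longer describe the estimator, and its actual error must be bounded. Write $m_\theta(x)=E(Y\mid\theta\cdot Z=x)$. No single index model is assumed.

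**Theorem 3.1.** *Assume (2.1), (2.2) and $0\le Y\le1$. The event in Theorem 2.1 may be chosen so that, in addition, for every window with $\varepsilon\le c_*$ for which $m_\theta$ is admissible,*
$$\big|\widehat m(x)-m_\theta(x)-\tfrac12h^2m_\theta''(x)B\big|\le\tfrac12h^2\omega+C\varepsilon(\rho V)^{1/2}.$$

Any data-dependent $\theta$, $x$ and $h$ may be substituted into this bound.

As an application, take $K$ uniform and suppose that a bound $L$ on curvature is given. Put $M_0=C_*D\log^6n$, where $C_*$ is a sufficiently large constant depending only on $\Lambda$. For each $(\theta,x)$, consider the bandwidths whose windows contain at least $M_0$ design points. Among them let $\hat h$ minimize
$$Lh^2+\Big(D\sum_iw_i^2\Big)^{1/2}$$
to within a factor 2, and write $\check m_\theta(x)$ for the resulting estimator.

**Theorem 3.2.** *Assume (2.1), $0\le Y\le1$, $K$ uniform and $n>2M_0$. With probability at least $1-3n^{-2}$,*
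$$|\check m_\theta(x)-m_\theta(x)|\le C\inf_{h:\,M\ge2M_0}\{Lh^2+(DV/n)^{1/2}\}$$
*for all $\theta$ such that $m_\theta''$ is continuous and bounded by $L$ in the interior of the support of $\theta\cdot Z$, and all $x$ in that interior. The constant $C$ depends only on $\Lambda$.*

## 4. Examples

**Example 4.1** (Power decay on an interval). Let $p=1$, and let the density $f$ satisfy condition (2.1) of HMNT. Then $f(x)\asymp x^{\alpha_1}(1-x)^{\alpha_2}$ on $(0,1)$, so our (2.1) holds and (2.5) applies with $\alpha=\alpha_1+\alpha_2$. For $0<x<1$ and $h\le1/4$,
$$N\asymp M\asymp nhf(x\circ h),$$
where $x\circ h$ is the point of $[h,1-h]$ nearest to $x$. The formulas therefore hold whenever $nhf(x\circ h)/\log n\to\infty$, simultaneously for all such bandwidths, with
$$\varepsilon\asymp[\log n/\{nhf(x\circ h)\}]^{1/2}.$$

If $C\varepsilon$ is replaced by $o(1)$, this example extends to any continuous, symmetric, nonnegative, nonzero $K$ vanishing outside $(-1,1)$, and hence to all the kernels of HMNT. Indeed, the conditional density of $U$ exceeds $c|u|^{\max(\alpha_1,\alpha_2)}$ on either $(-1,0)$ or $(0,1)$. So $q_{10}q_{12}-q_{11}^2\asymp\rho^2$ and $V\asymp\rho^{-1}$. Approximating $u^jK(u)^l$ uniformly by step functions and using (5.2) gives $Q_{lj}-q_{lj}=o(\rho)$ uniformly. This yields (2.3), and (2.4) follows from (5.10), which holds for any nonnegative kernel.

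**Example 4.2** (Convex supports). Let $\psi$ be within a factor $\Lambda$ of the uniform density on a convex body, such as a prism or an ellipsoid. By the Brunn–Minkowski inequality, (2.5) holds with $\alpha=p-1$ in every direction. For fixed $p$, the formulas hold for all $\theta$ and all $x$ in the projected support as soon as $M/\log n\to\infty$.

When $p$ grows, $\kappa$ can be of order $p$, as it is near a vertex of a cube. A bound in terms of $\kappa^2$ alone would then require about $p^3$ effective observations in the window. Theorem 2.1 requires only $p\log^4n$.

**Example 4.3** (Normal design). Let $Z$ be standard normal. The density of $\theta\cdot Z$ is within a constant factor of its maximum over the window on a subinterval of length $\min\{h,(1+|x|)^{-1}\}$. Hence $\kappa\le C\{1+h(1+|x|)\}$. In every dimension, the threshold $D$ applies to all windows with $h(1+|x|)$ bounded.

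## 5. Proof of Theorem 2.1

Steps (ii) and (iii) control observations of high leverage. Steps (iv) and (v) treat weighted moments, and Steps (vi) and (vii) derive the formulas. Separating moderate from large values follows Bourgain (1999) and Adamczak et al. (2010).

The positive constants $c,C$ are absolute in Steps (i)–(iii), and afterwards may depend on $\Lambda$ and $\gamma$. Put $\lambda=\log n$, so that $1\le\lambda\le D$. *Isotropic* means having zero mean and identity covariance.

**Step (i).** *Preliminaries.* We use four known results.

First, log-concavity is preserved by affine maps, projection, convolution, conditioning on a convex set and exponential tilting. A univariate isotropic log-concave density $g$ satisfies $g(t)\le Ce^{-c|t|}$. Also $g\ge c$ both on $[-c,c]$ and between its $1/8$ and $7/8$ quantiles. See Lovász and Vempala (2007), Section 5.

Second, a log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is bounded by $C_0^d(\det\Sigma)^{-1/2}$, where $C_0$ is absolute. This is the slicing theorem of Klartag and Lehec (2025), combined with Fradelizi's (1997) bound of $e^d$ for the ratio of the maximum to the value at the mean.

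Third, let $Z_1,\dots,Z_n$ be a sample from an isotropic log-concave law on $\mathbb R^d$, with $n\le\exp(d^{1/2})$, and let $t\ge1$. By Theorem 3.6 of Adamczak et al. (2010), with probability at least $1-\exp(-ctd^{1/2})$,
$$\sum_{i\in I}(\zeta\cdot Z_i)^2\le Ct^2|\zeta|^2\{d+|I|\log^2(2n/|I|)\}$$
for all $\zeta$ and all nonempty index sets $I$. Given an isotropic log-concave sample in $\mathbb R^p$, adjoin $\lceil\lambda^2\rceil$ independent standard normal coordinates and take $t$ to be a large constant. Then, with probability at least $1-n^{-2}$,
$$\sum_{i\in I}(\zeta\cdot Z_i)^2\le C|\zeta|^2(p+|I|\lambda^2)\quad\text{for all }\zeta,I.\tag{5.1}$$

Fourth, let $P_n$ be the empirical measure, and suppose a class of sets picks out at most $S$ subsets from any $2n$ points. By the Vapnik–Chervonenkis inequalities for relative deviations [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1], with probability at least $1-n^{-2}$ every set $A$ in the class satisfies $|P_nA-PA|\le C\{(b\,PA)^{1/2}+b\}$, where $b=n^{-1}\log(nS)$. Apply this to the sets $A=\{\theta\cdot Z\in J,\ Y>y\}$, with $J$ an interval and $y\ge-\infty$. Sauer's lemma for half-spaces gives $\log S\le CD$, so
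$$|P_nA-PA|\le C\{(PA\cdot D/n)^{1/2}+D/n\}\quad\text{for all such }A.\tag{5.2}$$

**Step (ii).** *Counting steep edges.* Let $\mu$ be the law with density $\psi_0$. Let $\mathcal L_n$ be the class of affine functions $\ell$ on $\mathbb R^p$ such that
$$\mu(\ell\ge0)\ge n^{-1},\qquad\int e^{3\ell}\,d\mu\le2.$$
A member of $\mathcal L_n$ with a large gradient marks a place where a projection of $\mu$ falls away steeply.

**Lemma 5.1.** *If $\mu$ is isotropic, the set $\Xi$ of gradients of members of $\mathcal L_n$ is covered by at most $\exp(Cp^{1/2}\lambda^{3/2})$ balls of radius $C\lambda^{1/2}$ with centres in $\Xi$.*

*Proof.* Let $\ell\in\mathcal L_n$ have gradient $\xi$. Since $\mu(\ell>\lambda)\le2n^{-3}$, we have $\mu(0\le\ell\le\lambda)\ge1/(2n)$. For $\xi\ne0$ the density of $\ell$ is at most $C/|\xi|$. So $|\xi|\le Cn^2$, and $\Xi$ has a 1-net $\Xi'\subseteq\Xi$ with $\log|\Xi'|\le Cp\lambda$. This proves the lemma when $p\le\lambda$. Assume now that $p>\lambda$, and put $r=\lceil(p\lambda)^{1/2}\rceil\ge2$.

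We first tilt $\mu$ toward the edge. The function $\Psi(\tau)=\log\int e^{\tau\ell}d\mu$ is convex, vanishes at 0, and lies between $-\lambda$ and $\log2$ on $[0,3]$. Therefore
$$\Psi'(3/2)-\Psi'(1/2)\le\tfrac23(\lambda+\log2)+2\lambda\le4\lambda.$$
Choose $\tau\in[1/2,3/2]$ with $\Psi''(\tau)\le4\lambda$, and define $d\nu=e^{\tau\ell-\Psi(\tau)}d\mu$. Then $\nu$ is log-concave and, with KL denoting Kullback–Leibler divergence,
$$\operatorname{var}_\nu(\ell)\le4\lambda,\qquad\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le n^3,\qquad\mathrm{KL}(\nu\|\mu)\le3\lambda.\tag{5.3}$$

Let $W_1,\dots,W_r$ be independent with law $\mu$, and let $S$ be their sum. Write $\mu_v$ for the conditional law of $W_1$ given $S=v$, and $A_v$ for its covariance matrix. The likelihood ratio of $\nu^r$ to $\mu^r$ is a function of $S$. Hence $\mu_v$ is also the conditional law under $\nu^r$, although it does not depend on $\ell$. In particular,
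$$E_\nu(\xi^TA_S\xi)\le\operatorname{var}_\nu(\ell)\le4\lambda.\tag{5.4}$$

Write $\mathrm I$ and $\operatorname{Ent}$ for mutual information and differential entropy under $\nu^r$. By independence and symmetry,
$$(r-1)\,\mathrm I(W_1;S)\le\mathrm I(W_1,\dots,W_{r-1};S)=\operatorname{Ent}(S)-\operatorname{Ent}(W_r).$$
Bound $\operatorname{Ent}(S)$ above by the entropy of the normal law with the same covariance, and $\operatorname{Ent}(W_r)$ below by the slicing theorem. The determinants cancel, and the difference is at most $\frac12p\log(2\pi erC_0^2)\le Cp\lambda$. Thus
$$E_\nu\mathrm{KL}(\mu_S\|\mu)=\mathrm I(W_1;S)+\mathrm{KL}(\nu\|\mu)\le Cp\lambda/r+3\lambda\le Cr.\tag{5.5}$$

Put $\eta=(2\pi e^3C_0^2)^{-1}$, and let $F_v$ be the span of the eigenvectors of $A_v$ with eigenvalue at most $\eta$. Then
$$\operatorname{dist}(\xi,F_v)^2\le\eta^{-1}\xi^TA_v\xi.$$
Let $d=\dim F_v$. The projection of $\mu$ on $F_v$ has density at most $C_0^d$, and that of $\mu_v$ has entropy at most $\frac12d\log(2\pi e\eta)$. Since projection does not increase divergence,
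$$\mathrm{KL}(\mu_v\|\mu)\ge-\tfrac12d\log(2\pi e\eta C_0^2)=d.$$
By (5.4), (5.5) and Markov's inequality, the event
$$\dim F_S\le Cr,\qquad\operatorname{dist}(\xi,F_S)\le C\lambda^{1/2}\tag{5.6}$$
has probability at least $1/2$ under $\nu^r$. By (5.3) and the Cauchy–Schwarz inequality, it has probability at least $\frac14n^{-3r}$ under $\mu^r$.

This last bound holds for every $\xi\in\Xi$ with the same random subspace, so the usual random covering argument applies. Take $\lceil4n^{3r}(1+\log|\Xi'|)\rceil$ independent copies of $S$ under $\mu^r$. With probability at least $1-e^{-1}$, each $\xi\in\Xi'$ satisfies (5.6) for some copy. Hence there are at most $e^{Cr\lambda}$ subspaces, each of dimension at most $Cr$, whose union is within $C\lambda^{1/2}$ of every point of $\Xi$.

In each subspace, cover the ball of radius $Cn^2$ by $e^{Cr\lambda}$ unit balls. This gives a covering of $\Xi$ of the stated size and radius. Doubling the radius allows the centres to be moved into $\Xi$. ∎

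**Step (iii).** *Observations beyond a steep edge.*

**Proposition 5.2.** *Let $Z_1,\dots,Z_n$ be a sample from a log-concave density on $\mathbb R^p$, where $n\ge\max(p,3)$. With probability at least $1-2n^{-2}$,*
$$\sup_{\ell\in\mathcal L_n}\sum_{i=1}^n\ell(Z_i)^2\,1\{\ell(Z_i)>C\lambda^{3/2}\}\le Cp\lambda^3.$$

*Proof.* The statement is affine invariant, so take $\mu$ isotropic. For each centre in Lemma 5.1, fix $\ell_j\in\mathcal L_n$ with that gradient. Since $E\exp\{(\ell_j(Z)-\lambda)_+\}\le1+2/n$, Markov's inequality and a union bound show that, with probability at least $1-n^{-2}$,
$$\max_j\sum_i\{\ell_j(Z_i)-\lambda\}_+\le Cp^{1/2}\lambda^{3/2}.$$
Assume this and (5.1).

Given $\ell\in\mathcal L_n$, choose $j$ so that $\ell(z)=\ell_j(z)+\zeta\cdot z+b$ with $|\zeta|\le C\lambda^{1/2}$. For a large enough $C$,
$$\mu(\ell_j\ge0)\ge\frac1n,\qquad\mu(\ell>\lambda)\le\frac2{9n},\qquad\mu(|\zeta\cdot z|>C\lambda^{3/2})\le\frac1{2n}.$$
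Some point therefore belongs to the first of these sets and to neither of the others. Evaluating there gives $b\le C\lambda^{3/2}$. Consequently, for all $z$,
$$\ell(z)_+\le\{\ell_j(z)-\lambda\}_++|\zeta\cdot z|+C\lambda^{3/2}.$$
Squaring and summing, we obtain for every index set $I$,
$$\sum_{i\in I}\ell(Z_i)_+^2\le Cp\lambda^3+C\lambda(p+|I|\lambda^2)+C|I|\lambda^3\le C'\lambda^3(p+|I|).$$
Take $I=\{i:\ell(Z_i)>(2C'\lambda^3)^{1/2}\}$. Then $C'\lambda^3|I|$ is at most half the left-hand side, which is therefore at most $2C'p\lambda^3$. ∎

To apply this under (2.1), generate the sample from $\psi$ by rejection from $\psi_0$, accepting $z$ with probability $\psi(z)/\{\Lambda\psi_0(z)\}$. By Chernoff's bound, $n'=\lceil4\Lambda n\rceil$ proposals suffice except with probability $e^{-n}$. So, outside an event of probability $e^{-n}+2(n')^{-2}\le2n^{-2}$, the conclusion of Proposition 5.2 holds for our design, with constants depending on $\Lambda$.

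From now on we assume that conclusion, (5.2), and the almost sure fact that every $Z_i$ is interior to the support. The rest of the argument is deterministic.

**Step (iv).** *Standardizing a window.* Fix a window with $\varepsilon\le c_*$. Let $a$ and $s$ be the mean and standard deviation of $U$ given $|U|<1$, computed under $\psi_0$. Put
$$T=(U-a)/s,\qquad k=K(a)\le1.$$
Under $\psi_0$, the conditional density $g_0$ of $T$ is isotropic and log-concave. Under $\psi$, the conditional density is within a factor $\Lambda^2$ of $g_0$. The conditional standard deviation of $U$ under $\psi$ is therefore at most $\Lambda s$, and so $|T|\le\Lambda\kappa$ on the part of the support inside the window.

By Step (i), the window contains $\{|T|\le c\}$. Since $\varphi$ is concave and positive, it follows, after reducing $c$, that
$$K(U)\le Ck(1+|T|)^\gamma,\qquad K(U)\ge ck\ \text{ when }|T|\le c.\tag{5.7}$$
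Put $\mathbf t=(1,T)^T$ and, for $l=1,2$,
$$G_l=(\rho k^l)^{-1}E\{K(U)^l\mathbf t\mathbf t^T\}.$$
By (5.7) and the bounds on $g_0$, the eigenvalues of $G_1$ and $G_2$ lie in $[c,C]$. In particular, $N\asymp Mk^2$.

If $x$ is in the support, the conditional support of $U$ has length at least $|a|$, so $s\ge|a|/(\Lambda\kappa)$. Together with $|a|+cs\le1$ this gives $1-|a|\ge c/\kappa$. As $k\ge K(0)(1-|a|)^\gamma$, the bound on $N$ in Remark 2.2 follows.

**Step (v).** *Errors of weighted moments.* Let $\chi$ denote $1$, or $(1+U)/2$, or $Y$ in the case $0\le Y\le1$. We claim that, for $l=1,2$ and $j=0,1,2$,
$$|(P_n-P)\{\chi K(U)^lT^j\}|\le C\varepsilon\rho k^l.\tag{5.8}$$
We treat the contribution from $T\ge0$; the other is symmetric.

Put $H=k^{-l}K(U)^lT^j1\{T\ge0\}$. This is a log-concave function of $\theta\cdot Z$, so the sets $\{H>t,\ \chi>y\}$ are among those in (5.2). By (5.7),
$$P(H>t)\le C\rho\exp\{-ct^{1/(2\gamma+2)}\}.$$
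Let $\Delta_0=C_1\Delta$ with $C_1$ large, and let $b=k^{-l}\Delta_0$. Integrating (5.2) over $0<t<b$ and $0<y<1$ gives
$$|(P_n-P)\{\chi\min(H,b)\}|\le C(\rho D/n)^{1/2}+Ck^{-2}\Delta D/n\le C\varepsilon\rho.$$
Because $K\le1$, the remainder satisfies
$$(H-b)_+\le k^{-2}T^2\,1\{T>\Delta_0^{1/2},\ |U|<1\}.\tag{5.9}$$
If $\Delta=\kappa^2$, this vanishes on the support once $C_1\ge\Lambda^2$. Suppose then that $\Delta=\lambda^3$. For large $C_1$, the mean of (5.9) is at most $Ck^{-2}/n$, by the exponential bound on $g_0$.

It remains to bound the empirical mean of (5.9). By Step (i), there is an absolute $t_1>0$ with $g_0(t_1)\le g_0(0)/e$. Take $C_1\ge t_1^2$. Unless (5.9) vanishes identically, the window contains $\{0\le T\le t_1\}$. The unconditional density $f_0$ of $T$ under $\psi_0$ is log-concave and is proportional to $g_0$ in the window, with factor at most 1. Therefore
$$f_0(t)\le f_0(0)e^{-t/t_1}\le Ce^{-t/t_1}\quad\text{for all }t\ge t_1.$$
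Thus $\int e^{T/(2t_1)}d\mu$ is bounded by an absolute constant. By Jensen's inequality, $\int e^{3\beta T}d\mu\le2$ for an absolute $\beta>0$. Moreover $\mu(T\ge0)\ge cM/n\ge1/n$ if $c_*$ is small, because $M\ge c_*^{-2}$.

Hence $\beta T\in\mathcal L_n$. For large $C_1$, Step (iii) bounds the empirical mean of (5.9) by $Ck^{-2}p\lambda^3/n\le C\varepsilon\rho$. This proves (5.8).

**Step (vi).** *Variance.* Let $\widehat G_l$ be $G_l$ with $E$ replaced by $P_n$. By (5.8), $\|\widehat G_l-G_l\|\le C\varepsilon$. For small $c_*$, therefore, $\widehat G_1$ is invertible and $\|\widehat G_1^{-1}-G_1^{-1}\|\le C\varepsilon$.

Let $\mathbf t_0=(1,-a/s)^T$ be the value of $\mathbf t$ at $U=0$, and $\mathbf t_i$ its value at $U_i$. Least squares fits do not depend on the basis, so
$$w_i=(n\rho k)^{-1}K(U_i)\,\mathbf t_i^T\widehat G_1^{-1}\mathbf t_0.$$
It follows that
$$n\sum_iw_i^2=\rho^{-1}\mathbf t_0^T\widehat G_1^{-1}\widehat G_2\widehat G_1^{-1}\mathbf t_0,\qquad V=\rho^{-1}\mathbf t_0^TG_1^{-1}G_2G_1^{-1}\mathbf t_0\asymp\rho^{-1}|\mathbf t_0|^2.$$
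The two quantities differ by at most $C\varepsilon\rho^{-1}|\mathbf t_0|^2$, which is (2.3).

**Step (vii).** *Bias.* Put $\widehat B=\sum w_iU_i^2$. By Jacobi's representation [see Wu (1986)], the weighted least squares line is the average of the lines through pairs of data points, with weights proportional to $K(U_i)K(U_j)(U_i-U_j)^2$.

Apply this to $m$ minus its second-order Taylor polynomial at $x$. That function vanishes at $x$ and has second derivative bounded by $\omega$. By Lagrange's error formula, each interpolating line has absolute value at most $\frac12\omega h^2$ at $x$. The fit reproduces linear functions, so
$$\Big|\sum_iw_im(X_i)-m(x)-\tfrac12h^2m''(x)\widehat B\Big|\le\tfrac12h^2\omega.\tag{5.10}$$

Write $E_K$ for expectation under the law proportional to $K(U)\,dP$. Put $\bar t=E_KT$ and $v=E_K(T-\bar t)^2$. Since $B$ is the intercept in the weighted regression of $U^2$ on $U$,
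$$B=s^2v-(a+s\bar t)\,v^{-1}E_K\{(T-\bar t)^2U\}.$$
The same identity holds for $\widehat B$ with $P_n$ in place of $P$.

Here $|a|\le1$, $s\le1$ and $v\ge c$. The right-hand side is a rational function of the bounded moments $(\rho k)^{-1}E\{K(U)T^jU^i\}$, for $j\le2$ and $i\le1$, and its denominators are bounded away from zero. By (5.8), each of these moments changes by at most $C\varepsilon$ on passing to $P_n$. Hence $|\widehat B-B|\le C\varepsilon$, and (2.4) follows from (5.10). ∎

## 6. Proofs of the remaining theorems

**Proof of Theorem 2.2.** We use a second moment bound followed by concentration, a device due to Frieze (1990). By affine invariance take $Z$ isotropic. Write $M=M_n$. In both parts, $\rho=M/n\le(p/n)^{1/5}$ for large $n$.

**Step (i).** *Nearly disjoint windows.* The log-density of $\theta\cdot Z$ is concave and bounded between its $1/8$ and $7/8$ quantiles, and these lie at distance at least $c$ from the quartiles. So it is $C$-Lipschitz between the quartiles. In each window of $\mathcal W_n$ we therefore have $h\asymp\rho$, and the conditional density of $U$ is $\frac12+O(\rho)$ on $(-1,1)$. Consequently $\kappa\le C$, $N\asymp M$ and $V\le C/\rho$. For the uniform kernel, $V=\{1+O(\rho^2)\}/\rho$.

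Choose a maximal set of directions whose mutual angles have sines at least $\rho^{1/2}$. It has at least $\rho^{-(p-1)/2}$ members. Indeed, for $p\ge2$ the squared sine of the angle between a fixed and a uniform direction has the $\mathrm{Beta}\{(p-1)/2,1/2\}$ law, whose distribution function at $t$ is at most $t^{(p-1)/2}$.

In each chosen direction take $\lfloor1/(2\rho)\rfloor\ge\rho^{-1/2}$ disjoint windows from $\mathcal W_n$. This gives slabs $A_1,\dots,A_J$ of probability $\rho$, with
$$\log J\ge\tfrac12p\log(1/\rho)\ge D/20.$$
Bivariate projections of $Z$ have bounded densities, so $P(A_j\cap A_k)\le C\rho^{3/2}$ for $j\ne k$. Let $W$ be the least number of design points in any $A_j$.

**Step (ii).** *A depleted window.* Let $0<\delta\le1$ satisfy $\delta^2M\le D/40$ and $\delta^2M\to\infty$. Let $P^{(j)}$ have density $(1-\delta1_{A_j})/(1-\delta\rho)$ with respect to $P$. Let $\mathcal R$ be the likelihood ratio of $J^{-1}\sum_j(P^{(j)})^n$ to $P^n$. Then
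$$E\mathcal R^2=J^{-2}\sum_{j,k}\Big[1+\frac{\delta^2\{P(A_j\cap A_k)-\rho^2\}}{(1-\delta\rho)^2}\Big]^n\le J^{-1}e^{2\delta^2M}+e^{C\delta^2M\rho^{1/2}},$$
and the first term on the right is at most 1.

Put $w_*=(1-\delta)M+2\delta\rho M+2M^{1/2}$. Under each $(P^{(j)})^n$, Chebyshev's inequality gives $W\le w_*$ with probability at least $1/2$. By the Cauchy–Schwarz inequality,
$$P(W\le w_*)\ge\tfrac18\exp(-C\delta^2M\rho^{1/2}).\tag{6.1}$$

Now $M-W=\max_j\sum_i\{\rho-1_{A_j}(Z_i)\}$. For a maximum $\Gamma$ of centred empirical sums with summands bounded by 1 and variances at most $M$, Bousquet's (2002) inequality states that
$$P(\Gamma\ge E\Gamma+t)\le\exp[-t^2/\{2(M+2E\Gamma)+2t/3\}].$$
Since $0\le EW\le M$, we get $P(W\le EW-t)\le\exp\{-t^2/(7M)\}$ for $0\le t\le M$. Comparison with (6.1) yields
$$EW\le(1-\delta)M+C\delta\rho^{1/4}M+CM^{1/2}.$$
Resampling one observation can increase $W$ by at most 1, and only if the new point falls in a given minimizing slab. The Efron–Stein inequality therefore gives $\operatorname{var}W\le M$. Hence
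$$W\le M\{1-\delta+o_p(\delta)\}.$$

**Step (iii).** *Conclusion.* In a minimizing window the weights, if defined, sum to 1 and at most $W$ of them are nonzero. So $\sum w_i^2\ge1/W$.

For (a) take $\delta=1$. Then $R_n\ge cM/W\to\infty$ in probability.

For (b) take $\delta=\{D/(40M)\}^{1/2}$. As $\rho^4\le p/M=o(\delta^2)$, we have
$$R_n\ge(M/W)\{1+O(\rho^2)\}^{-1}\ge1+\delta/2$$
with probability tending to 1. Finally, $\delta/2\ge\frac1{13}(D/M)^{1/2}$. ∎

**Proof of Theorem 3.1.** Put $\mathbf y=(\rho k)^{-1}E\{K(U)Y\mathbf t\}$, and let $\hat{\mathbf y}$ be its empirical version. Then $|\mathbf y|\le C$, and $|\hat{\mathbf y}-\mathbf y|\le C\varepsilon$ by (5.8). So $\widehat m(x)=\mathbf t_0^T\widehat G_1^{-1}\hat{\mathbf y}$ differs from $m^*=\mathbf t_0^TG_1^{-1}\mathbf y$ by at most
$$C\varepsilon|\mathbf t_0|\le C\varepsilon(\rho V)^{1/2}.$$
The number $m^*$ is the value at $x$ of the population least squares line for $m_\theta$. Jacobi's representation, with an independent pair from $P$ in place of a pair of data points, gives
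$$|m^*-m_\theta(x)-\tfrac12h^2m_\theta''(x)B|\le\tfrac12h^2\omega,$$
exactly as in (5.10). ∎

**Proof of Theorem 3.2.** Work on the event of Theorem 3.1. If $C_*$ is large, (5.2) shows that a window with at least $M_0$ design points has $M\ge M_0/2$. It also shows that a window with $M\ge2M_0$ has at least $M_0$ design points.

When $M\ge M_0/2$ we have $N=M$ and $\varepsilon\le2(D/M)^{1/2}$, which is as small as we please for large $C_*$. Then $\sum w_i^2\asymp V/n$ by (2.3). Jacobi's representation gives $|B|\le1$, and $\omega\le2L$. By Theorem 3.1, the error at any such bandwidth is at most $C\{Lh^2+(DV/n)^{1/2}\}$.

This bound is comparable to the criterion defining $\hat h$, and every bandwidth with $M\ge2M_0$ competes in that minimization. The result follows. ∎
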